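# Limit Distributions of Discretisation Errors for Functionals of Isotropic Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

This paper finds the limit distribution of the difference between a lattice sum and the corresponding integral of a functional of a Gaussian field over growing windows. The field is any homogeneous isotropic Gaussian field on $\mathbb R^n$, $n\ge2$, whose covariance is continuous and tends to zero. The functional is centred, isotropic and square integrable, and its spectral measure has a finite $\log\log$ moment. Admissible windows include smooth tapers, balls sampled by a randomly shifted lattice, and planar convex or polygonal sets. For almost every mesh, the error divided by the square root of the volume converges in distribution, however strong the dependence is. For $n\ge3$ the limit is Gaussian, possibly degenerate. In the plane it can contain an explicit non-Gaussian term. For a pointwise transformation of the field, this term is present exactly when the second Hermite coefficient is non-zero and the spectrum charges a circle beyond the Nyquist frequency. Under the same conditions we obtain a criterion for the equivalence of sums and integrals that covers cyclic long-range dependence.

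## 1 Introduction

Many statistics of spatial data, such as moments and areas of excursion sets, are defined by integrals but computed from values on a grid. A user of such a statistic needs to know how far the computed value is from the integral. For long-range dependent data this is not obvious. Both quantities fluctuate more than the square root of the observed volume, and their limits may be non-Gaussian (Dobrushin and Major, 1979; Taqqu, 1979).

Alodat and Olenko (2019), extending Leonenko and Taufer (2006), proved that the difference is of smaller order than the integral when the covariance and the spectral density vary regularly. Their simulations suggested the same for the Bessel field, whose spectrum is singular away from the origin. They proposed cyclic fields and exact rates as open directions. Their theorem gives neither the size nor the distribution of the error.

Mean square errors of lattice rules are classically expressed by sums over the dual lattice, see Kendall (1948) and, for a shrinking mesh, Stein (1993, 1995). Iachan (1983) studied asymptotic normality for systematic samples from stationary processes. Integral functionals of isotropic fields without regular variation, including Berry's random wave, were treated by Maini and Nourdin (2024), Gass (2025), Grotto (2026) and Gass et al. (2026). These functionals depend on the spectrum of the transformed field near zero. The discretisation error depends on it near the non-zero points of the dual lattice.

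Gaussian limits at non-zero frequencies were obtained by Ivanov et al. (2013) for a class of cyclic processes. Peligrad and Wu (2010), Peligrad and Zhang (2019) and Björklund (2026) proved such limits at almost every frequency, assuming a trivial remote past or completely positive entropy. Björklund (2026) also gave a one-dimensional counterexample of zero entropy. We take from these works the idea of using Lebesgue differentiation in place of decay conditions. Their martingale method does not apply to fields with a singular spectrum.

This paper determines the limit law of the error for almost every mesh, assuming no rate of decay of the covariance and no spectral density. The functional need not be pointwise or local. The restrictions are isotropy, the moment condition (4.4), and Assumption 3.3 on the window. The normalisation is always $r^{n/2}$, where $r$ is the linear size of the window, and the Hermite distributions of long-range dependence never appear.

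A different non-Gaussian law appears in the plane, for a geometric reason. Two spheres in $\mathbb R^n$ in general position meet in a continuum if $n\ge3$, but in only two points if $n=2$. In the plane an aliased frequency can therefore be produced by a single pair of waves, and their product survives in the limit.

Section 2 fixes notation and Section 3 lists the assumptions. The results are stated in Section 4 and proved in Section 5. Section 6 contains examples, and Section 7 discusses open questions.

## 2 Definitions and Notations

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L_2$ and operator norms, and $\mathbb B(a,\varepsilon)$ for a closed ball. The positive constants $C,c$ may change from line to line. The symbol $\Rightarrow$ means convergence in distribution together with convergence of second absolute moments, as $r\to\infty$. Gaussian laws may be degenerate.

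For an integrable function $v$ put $K_v(\eta):=\int e^{i\langle\eta,x\rangle}v(x)\,dx$, so that $\|K_v\|^2=(2\pi)^n\|v\|^2$.

Let $\alpha$ be a finite isotropic measure on $\mathbb R^n$ and $\alpha^\circ$ its image under $\eta\mapsto|\eta|$. Put
$$\alpha^\circ[k\pm\varepsilon]:=\alpha^\circ([k-\varepsilon,k+\varepsilon]),\qquad \omega_\alpha(\varepsilon):=\sup_k\alpha^\circ[k\pm\varepsilon].$$
Estimating the area of a spherical cap gives
$$\alpha(\mathbb B(a,\varepsilon))\le C(1+|a|/\varepsilon)^{1-n}\,\alpha^\circ[|a|\pm\varepsilon].\tag{2.1}$$

**Definition 2.1.** The measure $\alpha$ is *differentiable at* $\rho>0$ if the distribution function of $\alpha^\circ$ has a finite derivative at $\rho$. This derivative, divided by the area of the sphere of radius $\rho$, is denoted by $f_\alpha(\rho)$.

In this case $\alpha^\circ[\rho\pm\varepsilon]\le C\varepsilon$ for all $\varepsilon>0$.

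Let $\xi$ be a homogeneous Gaussian field with an atomless spectral measure $\sigma$. We denote by $I_q$ the $q$-fold Wiener–Itô integral with respect to its random spectral measure $Z$, see Major (1981). For a symmetric kernel, $\mathbb E|I_q(g)|^2=q!\|g\|^2$, with the norm of $L_2(\sigma^{\otimes q})$. The contraction of order $s$ is
$$(g\otimes_sg')(x,y):=\int g(x,z)\,g'(y,-z)\,\sigma^{\otimes s}(dz).$$
The Hermite polynomials are denoted by $H_q$. For a function $G$ that is square integrable under the standard normal law, put $C_q:=\mathbb E\,G(N)H_q(N)$, where $N$ is standard normal. The Hermite rank of $G$ is the least $q\ge1$ with $C_q\ne0$.

## 3 Assumptions and Auxiliary Results

**Assumption 3.1.** The field $\xi(x)$, $x\in\mathbb R^n$, is real, centred, homogeneous, isotropic and Gaussian. Its covariance $B$ is continuous, $B(0)=1$, and $B(x)\to0$ as $|x|\to\infty$.

For $n\ge2$ the Fourier transform of a finite isotropic measure tends to zero exactly when the measure has no atom at the origin. Hence the isotropic spectral measure $\Phi:=\sigma^\circ$ is an arbitrary probability measure on $(0,\infty)$.

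**Assumption 3.2.** The field $Y$ is measurable and
$$Y(x)=\sum_{q\ge1}I_q\big(e^{i\langle x,\eta_1+\dots+\eta_q\rangle}G_q\big),\qquad\sum_{q\ge1}q!\|G_q\|^2<\infty.$$
The kernels $G_q$ are real symmetric Borel functions, invariant under simultaneous orthogonal transformations of their arguments.

By the Wiener chaos expansion, this is the general form of a centred square-integrable functional of $\xi(x+\cdot)$ that is invariant under rotations and reflections about $x$. Functions of $\xi(x)$ and $|\nabla\xi(x)|$ are examples. The *pointwise case* $Y=G(\xi)-C_0$ corresponds to $G_q\equiv C_q/q!$.

Let $R$ be the covariance of $Y$ and $\mu$ its spectral measure. Put $\Psi:=\mu^\circ$ and $f:=f_\mu$. As $\mu$ is isotropic and atomless, $R(x)\to0$ as $|x|\to\infty$.

For a mesh $h>0$ and a shift $u\in[0,1)^n$ put $x_j:=h(j+u)$, $j\in\mathbb Z^n$, and $t:=2\pi/h$. The integral functional, the additive functional and the discretisation error are
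$$X^{(c)}_r:=\int w(x/r)Y(x)\,dx,\qquad X^{(d)}_r:=h^n\sum_jw(x_j/r)Y(x_j),\qquad D_r(w):=X_r^{(d)}-X_r^{(c)}.$$

**Assumption 3.3.** The weight $w$ is real, bounded, Borel and compactly supported, $\|w\|>0$, and one of the following holds.

- **(W1)** The shift $u$ is fixed, $w$ is continuous, and $|K_w(\eta)|\le C|\eta|^{-\gamma}$ for some $\gamma>n$.
- **(W2)** The shift $u$ is uniform and independent of $Y$, and $|K_w(\eta)|\le C|\eta|^{-\gamma}$ for some $\gamma>n/2$.
- **(W3)** The shift $u$ is fixed, $n=2$, and the restrictions of $w$ to straight lines have uniformly bounded total variation.

Smooth tapers satisfy (W1). A smooth function times the indicator of a ball or an ellipsoid satisfies (W2) with $\gamma=(n+1)/2$. A Lipschitz function times the indicator of a bounded planar convex set or a polygon satisfies (W3).

For $Q\in\mathbb N$ let $G_q^Q:=G_q\mathbf 1_{\{|G_q|\le Q\}}$. Let $\mu_{q,Q}$ be the image of $q!(G^Q_q)^2\sigma^{\otimes q}$ under $(\eta_1,\dots,\eta_q)\mapsto\eta_1+\dots+\eta_q$. Then $\mu_Q:=\sum_{q\le Q}\mu_{q,Q}$ increases to $\mu$.

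If $n=2$ and $k,k'$ are atoms of $\Phi$, invariance gives
$$G_2^Q(a,b)=g^Q_{k,k'}(|a+b|)\qquad\text{for }|a|=k,\ |b|=k'.$$
We extend the function $g^Q_{k,k'}$ by zero outside $[|k-k'|,k+k']$.

**Definition 3.1.** A radius $\rho>0$ is *regular* if

1. all the measures $\sigma^{*q}$, $\mu_{q,Q}$ and $\mu$ are differentiable at $\rho$;
2. $f_{\mu_Q}(\rho)\to f(\rho)$ as $Q\to\infty$;
3. for $n=2$, $\rho$ is a Lebesgue point of every $g^Q_{k,k'}$.

A mesh $h$ is *regular* if the radii $t|m|$, $m\in\mathbb Z^n\setminus\{0\}$, are regular and
$$\lim_{A\to\infty}\ \sup_{0<\varepsilon\le t/4}\ \sum_{|m|>A}\frac{\Psi[t|m|\pm\varepsilon]}{\varepsilon|m|^{n-1}}=0.\tag{3.1}$$

Regularity does not depend on $w$ or $u$. Theorem 4.3 shows that it is typical. We shall use two known results.

**Theorem 3.1.** *Let $g_{i,r}$, $i=1,\dots,d$, be symmetric kernels of fixed orders $q_i$ with bounded norms, such that the variables $I_{q_i}(g_{i,r})$ are real.*

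(a) (Nualart and Peccati, 2005) *If $\|g_{i,r}\|$ converges and $\|g_{i,r}\otimes_sg_{i,r}\|\to0$ for $1\le s<q_i$, then $I_{q_i}(g_{i,r})$ converges to a centred Gaussian law with the limiting variance.*

(b) (Nourdin and Rosiński, 2014, Corollary 3.6) *Suppose that each $I_{q_i}(g_{i,r})$ converges to a law determined by its moments, and that $\|g_{i,r}\otimes_sg_{j,r}\|\to0$ for $i\ne j$ and $1\le s\le\min(q_i,q_j)$. Then the variables converge jointly, and their limits are independent.*

For symmetric kernels $g,g'$ of orders $q,p$ and $s\le\min(p,q)$, identity (2.5) of Nourdin and Rosiński (2014) gives
$$\|g\otimes_sg'\|^2=\langle g\otimes_{q-s}g,\,g'\otimes_{p-s}g'\rangle\le\|g\otimes_{q-s}g\|\,\|g'\|^2.\tag{3.2}$$

## 4 Main Results

Assumptions 3.1 and 3.2 are in force from now on. For a regular mesh put
$$V_h:=(2\pi)^n\sum_{m\in\mathbb Z^n\setminus\{0\}}f(t|m|).$$
This is finite by (3.1) and Fatou's lemma.

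### 4.1 Two-dimensional Case

For $a\in\mathbb R^2$ let $p(a):=\Phi(\{|a|\})$. For $\lambda$ of regular norm define the countable set of ordered pairs
$$\Pi(\lambda):=\{(a,b):\ a+b=\lambda,\ p(a)p(b)>0\}.$$
No pair in $\Pi(\lambda)$ is collinear. Otherwise $|\lambda|$ would be $k+k'$ or $|k-k'|$ for two atoms $k,k'$. Then $(\sigma^{*2})^\circ[|\lambda|\pm\varepsilon]\ge c\sqrt\varepsilon$ for small $\varepsilon$, which contradicts regularity.

Let $\tau_a$ be the vector $a/|a|$ rotated by $\pi/2$. Let $W_a$ be standard circular complex Gaussian white noises on $\mathbb R$, with $W_{-a}=\overline{W_a}$ and otherwise independent. Define
$$U_{a,b}:=\frac1{2\pi}\sqrt{\frac{p(a)p(b)}{|a||b|}}\iint K_w(s\tau_a+s'\tau_b)\,W_a(ds)\,W_b(ds'),$$
$$U(\lambda;w):=\sum_{(a,b)\in\Pi(\lambda)}G_2(a,b)\,U_{a,b},\qquad f^*(|\lambda|):=\frac1{2\pi^2}\sum_{(a,b)\in\Pi(\lambda)}\frac{G_2(a,b)^2\,p(a)p(b)}{|\det(a,b)|}.$$
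We have $U_{a,b}=U_{b,a}=\overline{U_{-a,-b}}$ and $\mathbb E|U_{a,b}|^2=p(a)p(b)\|w\|^2/|\det(a,b)|$. Different unordered pairs give orthogonal variables. Therefore
$$\mathbb E|U(\lambda;w)|^2=(2\pi)^2\|w\|^2f^*(|\lambda|).\tag{4.1}$$
Put $V_h^*:=(2\pi)^2\sum_{m\ne0}f^*(t|m|)$.

**Theorem 4.1.** *Let $n=2$, let $h$ be regular, and let Assumption 3.3 hold. Then $V_h^*\le V_h$, $r^{-2}\mathbb ED_r(w)^2\to V_h\|w\|^2$, and*
$$\frac{D_r(w)}r\Rightarrow\sqrt{V_h-V_h^*}\,\|w\|\,N+\sum_{m\ne0}e^{2\pi i\langle m,u\rangle}U(tm;w).\tag{4.2}$$
*Here $N$ is standard normal, and $N$, $u$ and $(W_a)$ are independent. The limit is non-Gaussian if and only if $V_h^*>0$. In the pointwise case this happens if and only if $C_2\ne0$ and $\Phi$ has an atom in $(\pi/h,\infty)$.*

**Remark 4.1.** The proof of Lemma 5.5 shows that $O(r)$ further lattice terms with bounded coefficients do not change (4.2). In particular, one may include the boundary cells as in Alodat and Olenko (2019).

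### 4.2 Multidimensional Case

**Theorem 4.2.** *Let $n\ge3$, let $h$ be regular, and let Assumption 3.3 hold. Then*
$$r^{-n/2}D_r(w)\Rightarrow\sqrt{V_h}\,\|w\|\,N.\tag{4.3}$$

For $n\ge3$ we set $U:=0$ and $f^*:=0$. The remaining results hold for all $n\ge2$.

### 4.3 Regular Meshes and Consequences

**Theorem 4.3.** (a) *Almost every radius is regular. Almost every mesh is regular if*
$$\int\log\log(e+|\eta|)\,\mu(d\eta)<\infty.\tag{4.4}$$

(b) *In the pointwise case, suppose that*
$$B(x)=\sum_{j=1}^dA_j|x|^{-\alpha_j}\cos(k_j|x|+\theta_j)+O(|x|^{-n-\varepsilon}),\qquad|x|\to\infty,$$
*where $\alpha_j>0$, $k_j\ge0$ and $\varepsilon>0$. Let $\mathcal K$ be the finite set of numbers $|\pm k_{j_1}\pm\dots\pm k_{j_q}|$ with $q\ge1$ and $\alpha_{j_1}+\dots+\alpha_{j_q}\le n$. Then every radius outside $\mathcal K$ is regular. So is every mesh such that $t|m|\notin\mathcal K$ for all $m\ne0$.*

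**Remark 4.2.** Condition (4.4) restricts only the local roughness of $Y$. Since $\mu(|\eta|>T)\le C\sup_{|x|\le1/T}(R(0)-R(x))$, it holds whenever $R(0)-R(x)=O(|\log|x||^{-\varepsilon})$ as $x\to0$.

**Corollary 4.1.** *Let $h$ be regular and let Assumption 3.3 hold. If*
$$r^{-n}\operatorname{Var}X_r^{(c)}\to\infty,\tag{4.5}$$
*then $\mathbb ED_r(w)^2=o(\operatorname{Var}X_r^{(c)})$. Thus $X_r^{(c)}$ and $X_r^{(d)}$, divided by $(\operatorname{Var}X_r^{(c)})^{1/2}$, have the same limit laws. If $V_h>0$, then (4.5) is also necessary for this mean square relation.*

*In the pointwise case, $V_h>0$ whenever $G$ is not almost everywhere a polynomial. In that case or otherwise, (4.5) holds for a pointwise functional if $w\ge0$, the Hermite rank $\kappa$ is even, and $\int B^\kappa(x)\,dx=\infty$.*

The last result concerns the Fourier transform
$$F_r(\lambda;w):=r^{-n/2}\int w(x/r)e^{-i\langle\lambda,x\rangle}Y(x)\,dx.$$
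Let $N_\lambda$ be standard circular complex normal variables, with $N_{-\lambda}=\overline{N_\lambda}$ and otherwise independent of each other and of $(W_a)$.

**Theorem 4.4.** *Let $w$ be as in Assumption 3.3. For every $\lambda$ of regular norm, and hence for almost every $\lambda$,*
$$F_r(\lambda;w)\Rightarrow F(\lambda;w):=(2\pi)^{n/2}\|w\|\sqrt{(f-f^*)(|\lambda|)}\;N_\lambda+U(\lambda;w).$$

## 5 Proofs of Results from Section 4

We first treat finitely many frequencies and weights with compactly supported Fourier transforms. Lemmas 5.4 and 5.5 then remove the restriction on the weight. We repeatedly use the fact that $\Rightarrow$ is preserved under $L_2$ approximations that are asymptotically uniform in $r$.

**Lemma 5.1.** *If $\alpha$ is differentiable at $\rho=|\lambda|$ and $\varphi$ is continuous with compact support, then*
$$r^n\int\varphi(r(\eta-\lambda))\,\alpha(d\eta)\to f_\alpha(\rho)\int\varphi.$$

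*Proof.* Let $\varphi_r(s)$ be the surface integral of $\varphi$ over the sphere with centre $-r\lambda$ and radius $r\rho+s$. Let $s_n$ be the area of the unit sphere. The left-hand side equals
$$\int\frac{\varphi_r(r(k-\rho))}{s_nk^{n-1}}\;r\,\alpha^\circ(dk).$$
The functions $\varphi_r$ have a common compact support. They converge uniformly to the integrals of $\varphi$ over the hyperplanes $\langle\zeta,\lambda\rangle=\rho s$. By differentiability, the image of $r\alpha^\circ$ under $k\mapsto r(k-\rho)$ converges vaguely to $s_n\rho^{n-1}f_\alpha(\rho)\,ds$. ∎

The next estimate shows why a spectral singularity at the origin, however strong, does not affect the type of the limit.

**Lemma 5.2.** *Let $\rho=|\lambda|>0$. Let $\alpha,\beta$ be finite isotropic measures with $(\alpha^\circ+\beta^\circ)[\rho\pm s]\le Ms$ for all $s>0$. Let $T_\varepsilon:L_2(\beta)\to L_2(\alpha)$ have the kernel $\varepsilon^{-n/2}\mathbf 1_{\{|a+b-\lambda|\le\varepsilon\}}$. If $2\varepsilon\le\delta\le\rho/2$, then*
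$$\|T_\varepsilon\|^2\le CM(\alpha^\circ+\beta^\circ)([0,2\delta])+C\delta^{2-2n}\varepsilon^{n-2}\omega_\alpha(2\varepsilon)\,\omega_\beta(2\varepsilon),$$
*where $C$ depends only on $n$ and $\rho$.*

*Proof.* We have
$$\mathbf 1_{\{|a+b-\lambda|\le\varepsilon\}}\le C\varepsilon^{-n}\int\mathbf 1_{\mathbb B(y,2\varepsilon)}(a)\,\mathbf 1_{\mathbb B(\lambda-y,2\varepsilon)}(b)\,dy.$$
Insert this into the bilinear form of $T_\varepsilon$. The Cauchy–Schwarz inequality in $a$, in $b$, and then in $y$ gives
$$\|T_\varepsilon\|^2\le C\sup_y\Theta(y),\qquad\Theta(y):=\varepsilon^{-n}\alpha(\mathbb B(y,2\varepsilon))\,\beta(\mathbb B(\lambda-y,2\varepsilon)).$$

Let $|y|\le\delta$. Then $|\lambda-y|\ge\rho/2$, and (2.1) yields
$$\beta(\mathbb B(\lambda-y,2\varepsilon))\le C\varepsilon^{n-1}\beta^\circ[\rho\pm(|y|+2\varepsilon)]\le CM\varepsilon^n(1+|y|/\varepsilon).$$
Applying (2.1) also to $\alpha$ and using $n\ge2$, we get
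$$\Theta(y)\le CM(1+|y|/\varepsilon)^{2-n}\alpha^\circ([0,2\delta])\le CM\alpha^\circ([0,2\delta]).$$
The case $|\lambda-y|\le\delta$ is symmetric. For all other $y$, two applications of (2.1) give the second term of the bound. ∎

**Lemma 5.3.** *Let $v$ be a real Schwartz function with $K_v$ supported in $\mathbb B(0,S)$. Let $\Lambda=-\Lambda$ be a finite set of vectors of regular norms, and let $z_{-\lambda}=\overline{z_\lambda}$. Then $f^*\le f$ at these norms, and*
$$\sum_{\lambda\in\Lambda}z_\lambda F_r(\lambda;v)\Rightarrow\sum_{\lambda\in\Lambda}z_\lambda F(\lambda;v).$$

*Proof. Step 1: truncation.* Put $e_r(\eta):=r^{n/2}\sum_\lambda z_\lambda K_v(r(\eta-\lambda))$. The left-hand side is $\sum_qI_q(G_q\,e_r(\eta_1+\dots+\eta_q))$. For large $r$ the terms of $e_r$ have disjoint supports. By Lemma 5.1,
$$\int|e_r|^2d\alpha\to(2\pi)^n\|v\|^2\sum_\lambda|z_\lambda|^2f_\alpha(|\lambda|)\tag{5.1}$$
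for $\alpha=\mu_{q,Q}$ and for $\alpha=\mu-\mu_Q$.

Fix $Q$ and put $g_{q,r}:=G_q^Q\,e_r(\eta_1+\dots+\eta_q)$, $q\le Q$. The variance of $I_q(g_{q,r})$ is $\int|e_r|^2d\mu_{q,Q}$. Replacing the full series by $\sum_{q\le Q}I_q(g_{q,r})$ causes the mean square error $\int|e_r|^2d(\mu-\mu_Q)$. By (5.1) and Definition 3.1, the limit of this error tends to zero as $Q\to\infty$.

*Step 2: the Gaussian terms.* Let $1\le s<q\le Q$. View $g_{q,r}$ as the kernel of an operator $T:L_2(\sigma^{\otimes s})\to L_2(\sigma^{\otimes(q-s)})$. Up to a reflection, $g_{q,r}\otimes_sg_{q,r}$ is the kernel of $TT^*$. Hence
$$\|g_{q,r}\otimes_sg_{q,r}\|\le\|T\|\,\|g_{q,r}\|.$$
Let $a$ and $b$ be the sums of the two groups of variables, and let $\varepsilon=S/r$. Then
$$|g_{q,r}|\le C\sum_\lambda\varepsilon^{-n/2}\mathbf 1_{\{|a+b-\lambda|\le\varepsilon\}}.$$
This majorant depends only on $a$ and $b$. So Lemma 5.2, with $\alpha=\sigma^{*(q-s)}$ and $\beta=\sigma^{*s}$, bounds $\|T\|$.

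Let $r\to\infty$ and then $\delta\to0$. Neither measure charges the origin. Thus $\|T\|\to0$ if $n\ge3$, and also if $n=2$ and one of $\alpha^\circ,\beta^\circ$ is atomless.

The measure $(\sigma^{*j})^\circ$ is atomless for $j\ge2$. Indeed, adding a uniform point of a circle to a fixed non-zero vector gives a vector whose length has a continuous law. Therefore
$$\|g_{q,r}\otimes_sg_{q,r}\|\to0,\qquad1\le s<q,\tag{5.2}$$
unless $n=q=2$. For $n\ge3$ the lemma now follows from (3.2), Theorem 3.1 and Step 1. From now on $n=2$.

*Step 3: finitely many circles.* Enumerate the atoms of $\Phi$. Let $\Gamma_l$ be the union of the circles corresponding to the first $l$ atoms, or to all of them if there are fewer. Fix $l$. Each set $\Pi_l(\lambda):=\Pi(\lambda)\cap\Gamma_l^2$ is finite.

For a vector $a$ occurring in one of these pairs, let $\gamma_a$ be the counterclockwise arc length parametrisation of its circle with $\gamma_a(0)=a$. Then $\gamma_a'(0)=\tau_a$ and $\gamma_{-a}=-\gamma_a$.

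The pairs are not collinear, so $(\eta,\eta')\mapsto\eta+\eta'$ is a local diffeomorphism on $\Gamma_l^2$ at each of them. By compactness, for some $A$ and all large $r$, the support of $g_{2,r}\mathbf 1_{\Gamma_l^2}$ is covered by the sets
$$\{(\gamma_a(s/r),\gamma_b(s'/r)):\ |s|,|s'|\le A\},\qquad(a,b)\in\Pi_l(\lambda),\ \lambda\in\Lambda.$$
Increase $A$ so that each $K_v(s\tau_a+s'\tau_b)$ vanishes outside $[-A,A]^2$.

On the arc around $a$ the measure $\sigma$ equals $d_a\,ds/r$, where $d_a:=p(a)/(2\pi|a|)$. For large $r$ the arcs are disjoint. Hence the random measures $(r/d_a)^{1/2}Z(\gamma_a(ds/r))$ have the joint law of the noises $W_a$ on $[-A,A]$. It follows that $I_2(g_{2,r}\mathbf 1_{\Gamma_l^2})$ has the law of
$$\sum_\lambda z_\lambda\sum_{(a,b)\in\Pi_l(\lambda)}\sqrt{d_ad_b}\iint_{[-A,A]^2}g^Q_{|a|,|b|}(|\lambda+\zeta_r/r|)\,K_v(\zeta_r)\,W_a(ds)\,W_b(ds'),$$
where $\zeta_r(s,s'):=r(\gamma_a(s/r)+\gamma_b(s'/r)-\lambda)$.

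The maps $\zeta_r$ converge in $C^1$ to the invertible linear map $s\tau_a+s'\tau_b$. Use $\zeta_r$ as the variable and pass to polar coordinates for $\lambda+\zeta_r/r$. The Lebesgue point condition then shows that the bounded factor $g^Q_{|a|,|b|}(|\lambda+\zeta_r/r|)$ converges in measure to $G_2^Q(a,b)$. So the integrands converge in $L_2$, and
$$I_2(g_{2,r}\mathbf 1_{\Gamma_l^2})\Rightarrow\sum_\lambda z_\lambda\sum_{(a,b)\in\Pi_l(\lambda)}G_2^Q(a,b)\,U_{a,b},\tag{5.3}$$
where $U_{a,b}$ is formed with the weight $v$.

Let $U^Q$ and $f_Q^*$ be defined as $U$ and $f^*$, with $G_2^Q$ in place of $G_2$. The variance of the left-hand side of (5.3) is at most that of $I_2(g_{2,r})$. Take $\Lambda=\{\pm\lambda\}$, use (5.1), and let $l\to\infty$. This gives $f_Q^*\le f_{\mu_{2,Q}}\le f$ at $|\lambda|$. Consequently $f^*\le f$, and the series defining $U^Q$ and $U$ converge in $L_2$. Moreover, $f_Q^*\to f^*$ and $U^Q\to U$ in $L_2$ as $Q\to\infty$.

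*Step 4: joint convergence.* Choose $l(r)\to\infty$ so slowly that, with $g_r':=g_{2,r}\mathbf 1_{\Gamma_{l(r)}^2}$,
$$I_2(g_r')\Rightarrow\sum_\lambda z_\lambda U^Q(\lambda;v),$$
and $e_r$ vanishes on $\Gamma_{l(r)}$ for large $r$. The second requirement can be met because a regular radius is not an atom of $\Phi$.

Put $g_r'':=g_{2,r}-g_r'$, and let $\alpha_r$ be the restriction of $\sigma$ to the complement of $\Gamma_{l(r)}$. The atomic part of $\alpha_r^\circ$ has mass tending to zero, and its continuous part does not depend on $r$. Hence $\omega_{\alpha_r}(2S/r)\to0$.

Where $g_r''\ne0$, at least one argument lies outside $\Gamma_{l(r)}$. Apply Lemma 5.2 to $\alpha_r\le\sigma$ and $\beta=\sigma$, as in Step 2. This gives $\|g_r''\otimes_1g_r''\|\to0$.

Consider the kernels $g_{1,r},g_r',g_r'',g_{3,r},\dots,g_{Q,r}$. By Theorem 3.1(a), all of them except $g'_r$ give Gaussian limits. The limit of $I_2(g_r')$ lies in a second Wiener chaos, so it has an exponential moment and is determined by its moments.

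The contractions $g_{1,r}\otimes_1g_r'$ and $g_r'\otimes_2g_r''$ vanish, because the supports are disjoint. All other mutual contractions tend to zero by (3.2), (5.2) and the estimate for $g''_r$. Theorem 3.1(b) gives joint convergence with independent limits. By (4.1) and (5.1), the Gaussian part has variance
$$(2\pi)^2\|v\|^2\sum_\lambda|z_\lambda|^2(f_{\mu_Q}-f_Q^*)(|\lambda|).$$
Letting $Q\to\infty$ completes the proof. ∎

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $\mathbb B(0,1/2)$ and supported in $\mathbb B(0,1)$. Define the real Schwartz function $w_S$ by $K_{w_S}=K_w\,\chi(\cdot/S)$. We shall use the decomposition
$$w=w_S+(w_{\delta r}-w_S)+(w-w_{\delta r}).\tag{5.4}$$

**Lemma 5.4.** *Let Assumption 3.3 hold. Let $\Lambda$ be either $t\mathbb Z^n\setminus\{0\}$ for a regular mesh, or a single vector of regular norm $t$. For $0<\delta\le t/4$ and $1\le S\le\delta r$,*
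$$\sum_{\lambda\in\Lambda}\mathbb E|F_r(\lambda;w_{\delta r}-w_S)|^2\le C(S^{-c}+\delta^{1/2}),$$
*where $C,c$ do not depend on $S,\delta,r$.*

*Proof.* The term with index $\lambda$ is at most
$$r^n\int_{S/2\le r|\eta-\lambda|\le\delta r}|K_w(r(\eta-\lambda))|^2\mu(d\eta).\tag{5.5}$$
By regularity,
$$\sum_{\lambda\in\Lambda}|\lambda|^{1-n}\Psi[|\lambda|\pm\varepsilon]\le C\varepsilon,\qquad0<\varepsilon\le t/4.\tag{5.6}$$

Under (W1) or (W2), split (5.5) into the shells $T/2\le r|\eta-\lambda|\le T$, where $T=2^{-j}\delta r\ge S/2$, $j\ge0$. By (2.1) and (5.6), the shells with a given $T$ contribute at most $CT^{n-2\gamma}$ in total. The sum over $T$ is at most $CS^{n-2\gamma}$.

Under (W3), put $\varphi:=|K_w|^2+|\nabla K_w|^2$. The functions $w$, $x_1w$ and $x_2w$ have uniformly bounded variation on lines. Let $\ell$ be a line at distance $d$ from the origin. Plancherel's identity along $\ell$ and integration by parts in the orthogonal direction give the first of the bounds
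$$\int_\ell\varphi\le\frac C{(1+d)^2},\qquad\int_{|\zeta|>T}\varphi(\zeta)\,d\zeta\le\frac C{1+T}.\tag{5.7}$$
The second follows by integrating the first over horizontal and vertical lines.

Let $\mathcal C$ be a circle with centre $z$ and radius $L\ge1$, at distance $s=||z|-L|$ from the origin. For $E\subset\mathcal C$, let $E^+$ be the union of the outward unit normal segments starting in $E$. The inequality $|g(0)|^2\le2\int_0^1(|g|^2+|g'|^2)$ gives
$$\int_E|K_w|^2\le2\int_{E^+}\varphi.$$
In particular, the part of $\mathcal C$ outside $\mathbb B(0,T)$ contributes at most $C/T$ to $\int_{\mathcal C}|K_w|^2$. We claim that
$$\int_{\mathcal C}|K_w|^2\le C\big(s^{-3/2}+(sL)^{-1/2}\big).\tag{5.8}$$

This is clear for $s\le16$. For $s>16$ take $T=(sL/2)^{1/2}$. The part outside $\mathbb B(0,T)$ gives the second term. At a point $\zeta\in\mathcal C\cap\mathbb B(0,T)$, the distance from the tangent line to the origin is
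$$\frac{\big||\zeta|^2+L^2-|z|^2\big|}{2L}\ge\frac{sL-T^2}{2L}=\frac s4.$$
Divide $\mathcal C\cap\mathbb B(0,T)$ into at most $C\sqrt s$ arcs $E$ of length at most $\sqrt L$. Each $E^+$ lies within distance $2$ of one of these tangent lines. By (5.7) each arc contributes at most $Cs^{-2}$. This proves (5.8).

The map $\eta\mapsto r(\eta-\lambda)$ sends the circle $|\eta|=k$ to a circle with $L=rk$ and $s=r|k-|\lambda||$. Only radii with $|k-|\lambda||\le\delta$ enter (5.5), and for them $k\ge3|\lambda|/4$. Hence (5.5) is at most
$$\frac{Cr}{|\lambda|}\int\vartheta\big(r|k-|\lambda||\big)\,\Psi(dk),\qquad\vartheta(s):=\big(\min(S^{-1},s^{-3/2})+(sr)^{-1/2}\big)\mathbf 1_{\{s\le\delta r\}}.$$
The function $\vartheta$ is non-increasing. Applying (5.6) to its level sets, we bound the sum over $\lambda$ by
$$C\int_0^\infty\vartheta(s)\,ds\le C(S^{-1/3}+\delta^{1/2}).\qquad∎$$

Let $Z_Y$ be the random spectral measure of $Y$. The Poisson summation formula gives
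$$D_r(v)=\int\mathcal E_r(\eta)\,Z_Y(d\eta),\qquad\mathcal E_r(\eta)=r^n\sum_{m\ne0}e^{2\pi i\langle m,u\rangle}K_v(r(\eta-tm)).\tag{5.9}$$
For bounded, rapidly decreasing $v$, the expansion of $\mathcal E_r$ holds in $L_2(du)$. It holds for every $u$ if, in addition, $v$ is continuous and $K_v$ decays as in (W1).

**Lemma 5.5.** *Let Assumption 3.3 hold, fix $\delta>0$, and put $v:=w-w_{\delta r}$. Then $\mathbb ED_r(v)^2=o(r^n)$, and $\mathbb E|F_r(\lambda;v)|^2\to0$ for every $\lambda$.*

*Proof.* Under (W1) or (W2) we have $|K_v(r\eta)|\le Cr^{-\gamma}(1+|\eta|)^{-\gamma}$. So $\mathbb E|F_r(\lambda;v)|^2\le Cr^{n-2\gamma}$. Under (W1), $\sup_\eta|\mathcal E_r(\eta)|\le Cr^{n-\gamma}$. Under (W2), Parseval's identity gives $\sup_\eta\int|\mathcal E_r(\eta)|^2du\le Cr^{2n-2\gamma}$. In both cases $\mathbb ED_r(v)^2=o(r^n)$.

Under (W3), write
$$v(x/r)=\int\big(w(x/r)-w((x-y)/r)\big)\psi(y)\,dy,$$
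where the Schwartz function $\psi$ is defined by $K_\psi=\chi(\cdot/\delta)$. Thus $|v|\le C$.

Perform the translation by $y$ in a horizontal and a vertical step. In each step only $O(r)$ lattice lines meet the support of $w(\cdot/r)$. On each line the absolute increments add up to at most $2+|y|/h$ times the total variation. Hence $\sum_j|v(x_j/r)|\le Cr$ for all $u$. Integration over $u$ gives $\int|v(x/r)|\,dx\le Cr$.

The measure $\nu:=|v(x/r)|\,(dx+h^2\sum_j\delta_{x_j})$ therefore has mass at most $Cr$. It gives mass at most $CT^2$ to any disc of radius $T\ge1$. Both $\mathbb ED_r(v)^2$ and $r^2\mathbb E|F_r(\lambda;v)|^2$ are at most
$$\iint|R(x-y)|\,\nu(dx)\,\nu(dy)\le CrT^2+Cr^2\sup_{|x|>T}|R(x)|.$$
Divide by $r^2$, let $r\to\infty$, and then let $T\to\infty$. ∎

*Proof of Theorems 4.1, 4.2 and 4.4.* Let $v$ be a Schwartz function with $K_v$ supported in $\mathbb B(0,rt/4)$. Then (5.9) becomes
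$$r^{-n/2}D_r(v)=\sum_{m\ne0}e^{2\pi i\langle m,u\rangle}F_r(tm;v).\tag{5.10}$$
For every $u$ the terms are orthogonal, because their spectral supports are disjoint.

Take $v=w_S$. By (2.1), the terms with $|m|>A$ have total variance at most
$$Cr^n\sum_{|m|>A}\mu(\mathbb B(tm,S/r))\le CS^n\sum_{|m|>A}\frac{\Psi[t|m|\pm S/r]}{(S/r)\,|m|^{n-1}}.$$
By (3.1) this tends to zero as $A\to\infty$, uniformly in $r\ge4S/t$. Lemma 5.3 therefore gives
$$r^{-n/2}D_r(w_S)\Rightarrow\sum_{m\ne0}e^{2\pi i\langle m,u\rangle}F(tm;w_S).\tag{5.11}$$
For a random shift this follows by conditioning on $u$, since the conditional variances do not depend on $u$.

Now use (5.4). Apply (5.10) and Lemma 5.4 to its middle term, and Lemma 5.5 to its last term. Letting $r\to\infty$ and then $\delta\to0$, we obtain
$$\limsup_{r\to\infty}r^{-n}\mathbb E\big(D_r(w)-D_r(w_S)\big)^2\le CS^{-c}.$$
Also $\|w-w_S\|\to0$ as $S\to\infty$. By (4.1) and the linearity of $U$ in the weight, the right-hand side of (5.11) converges in $L_2$ to the same series with $w$. This proves (4.2), (4.3) and the convergence of variances. The same argument at one frequency, together with the Cramér–Wold device, proves Theorem 4.4.

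It remains to decide when the limit in (4.2) is Gaussian. Given $u$, the series in (4.2) is a real element of a second Wiener chaos, with variance $V_h^*\|w\|^2$. It has the form $\sum_ic_i(N_i^2-1)$ with independent standard normal $N_i$, and its fourth cumulant is $48\sum_ic_i^4$. The conditional variance does not depend on $u$. So the limit has a positive fourth cumulant if $V_h^*>0$, and it is Gaussian if $V_h^*=0$.

In the pointwise case, $V_h^*>0$ means that $C_2\ne0$ and some $\Pi(tm)$ is non-empty. A pair $(a,b)\in\Pi(tm)$ is not collinear, so $t\le|a+b|<2\max(|a|,|b|)$. Thus $\Phi$ has an atom larger than $t/2=\pi/h$. Conversely, if $k>t/2$ is an atom, every vector of length $t$ is a sum of two vectors of length $k$. ∎

*Proof of Theorem 4.3.* (a) Conditions 1 and 3 of Definition 3.1 hold almost everywhere by Lebesgue's differentiation theorems. The functions $f-f_{\mu_Q}$ are non-negative and decrease in $Q$. Their integrals over $\mathbb R^n$ are at most $(\mu-\mu_Q)(\mathbb R^n)$, which tends to zero. So condition 2 also holds almost everywhere. Hence, for almost every $t$, all the radii $t|m|$ are regular.

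To prove (3.1) we add up weak-type estimates, in the manner of Stein and Weiss (1969). Fix $T>0$ and let $t\in[T,2T]$. Define measures on $\mathbb R$ by
$$\pi_j(E):=\sum_{2^j\le|m|<2^{j+1}}|m|^{-n}\,\Psi\big(|m|\,(E\cap[T/2,3T])\big),\qquad j\ge0.$$
The mass of $\pi_j$ is at most $Cb_j$, where $b_j:=\Psi([2^{j-1}T,6\cdot2^jT])$. By (4.4), $\sum_jb_j\log(j+2)<\infty$.

Let $\pi_j^*$ be the Hardy–Littlewood maximal function of $\pi_j$. For $\varepsilon\le t/4$,
$$\sum_{2^j\le|m|<2^{j+1}}\frac{\Psi[t|m|\pm\varepsilon]}{\varepsilon|m|^{n-1}}\le\frac{2^{j+1}}\varepsilon\,\pi_j[t\pm2^{-j}\varepsilon]\le4\pi_j^*(t).$$
The set $\{\pi_j^*>y\}$ has Lebesgue measure at most $Cb_j/y$. Using this for $(j+2)^{-2}\le y\le1$, we get
$$\int_T^{2T}\min(\pi_j^*(t),1)\,dt\le T(j+2)^{-2}+Cb_j\log(j+2).$$
The right-hand side is summable in $j$. Hence $\sum_j\pi_j^*(t)<\infty$ for almost every $t$, and (3.1) follows.

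(b) We have $R=\sum_{q\ge1}c_qB^q$, where $c_q:=C_q^2/q!$ is summable. Multiply out the expansion of $B$. Each of the functions $B^q$ and $R$ can then be written as $P+E$, where

- $P$ is a finite linear combination of functions $(1-\chi(x))|x|^{-\beta}e^{\pm ik|x|}$ with $\beta>0$ and $k\in\mathcal K$;
- $E$ is continuous and $|E(x)|\le C(1+|x|)^{-n-c}$.

The gradient of the phase $\pm k|x|+\langle\eta,x\rangle$ has length at least $||\eta|-k|$. By repeated integration by parts, the distributional Fourier transform of $P$ is continuous on $\{|\eta|\notin\mathcal K\}$ and decreases rapidly at infinity. The function $K_E$ is continuous. So $\sigma^{*q}$ and $\mu$ have continuous densities on $\{|\eta|\notin\mathcal K\}$, which gives condition 1.

Choose $q_0$ with $\int|B|^{q_0}<\infty$. For large $Q$ the density of $\mu-\mu_Q$ is at most $\int|B|^{q_0}\cdot\sum_{q>Q}c_q$. This gives condition 2. The functions $g^Q_{k,k'}$ are constant on their intervals of definition, and condition 1 excludes the end points, as shown in Section 4.1. This gives condition 3.

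For $\varepsilon\le|\lambda|/4$, isotropy yields
$$\varepsilon^{-1}|\lambda|^{1-n}\Psi[|\lambda|\pm\varepsilon]\le C\varepsilon^{-n}\mu(\mathbb B(\lambda,2\varepsilon)).$$
So (3.1) follows if, for some large $A$, the series $\sum_{|m|>A}f(|tm+y|)$ converges uniformly in $|y|\le t/2$.

Let $E_s$ be the convolution of $E$ with the Gaussian density whose Fourier transform is $e^{-s|\eta|^2}$. Poisson's formula gives
$$\sum_mK_E(tm+y)\,e^{-s|tm+y|^2}=h^n\sum_jE_s(hj)\,e^{i\langle y,hj\rangle}.$$
As $s\downarrow0$, the right-hand side converges uniformly in $y$, by dominated convergence. Remove the terms with $|m|\le A$ and add the rapidly decreasing contribution of $P$. We find that
$$\sum_{|m|>A}f(|tm+y|)\,e^{-s|tm+y|^2}$$
has a continuous limit. By monotone convergence this limit is $\sum_{|m|>A}f(|tm+y|)$. The terms are continuous and non-negative, so the series converges uniformly by Dini's theorem. ∎

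*Proof of Corollary 4.1.* The first part follows from $\mathbb ED_r(w)^2=(V_h\|w\|^2+o(1))\,r^n$.

For $n\ge2$ the convolution of uniform measures on two spheres is absolutely continuous. So $\sigma^{*2}$ has an even density $d$. The density of $\sigma^{*4}$ is at least $\min(d,1)*\min(d,1)$, which is continuous and positive at the origin. Taking further convolutions, we see that for every sufficiently large $q$ the density of $\sigma^{*q}$ has a positive lower bound on $\mathbb B(0,2t)$. If $G$ is not a polynomial, then $C_q\ne0$ for one such $q$. Hence $f(t)>0$ and $V_h>0$.

Finally,
$$r^{-n}\operatorname{Var}X_r^{(c)}=\int R(x)\int w(y)\,w(y+x/r)\,dy\,dx.$$
If $w\ge0$, the inner integral is non-negative, bounded, and tends to $\|w\|^2$. If $\kappa$ is even, then $R\ge C_\kappa^2B^\kappa/(2\,\kappa!)\ge0$ outside a ball. Fatou's lemma gives (4.5). ∎

## 6 Examples

**Example 6.1 (Bessel fields).** Let $n=2$ and $B(x)=2^\nu\Gamma(\nu+1)J_\nu(|x|)/|x|^\nu$, $\nu\ge0$. By the asymptotic expansion of $J_\nu$, Theorem 4.3(b) applies with $\mathcal K\subset\{0,1,2,3,4\}$. So, in the pointwise case, all meshes outside the discrete set $\{2\pi|m|/j:\ m\ne0,\ 1\le j\le4\}$ are regular. This includes all $h<\pi/2$.

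For $\nu<1/2$ we have $\int B^2=\infty$. At these meshes Corollary 4.1 gives the equivalence of sums and integrals for every $G$ of rank two and every admissible $w\ge0$.

The simulations of Alodat and Olenko (2019) use $\nu=0$, $G=H_2$, $h=1$ and the weight $1+(x+y)^2$ on a square. After normalisation this weight is a combination, with bounded coefficients, of two weights satisfying (W3). The measure $\mu$ is supported in $\mathbb B(0,2)$, so $V_1=0$. With their normalisation $r^{3/2}$, the mean square distance between the sum and the integral is therefore $o(1/r)$.

**Example 6.2 (a transition at the Nyquist mesh).** The case $\nu=0$ is Berry's planar random wave, for which $\Phi$ is the unit mass at $1$. For the excursion area above a level $a$ we have $G=\mathbf 1_{(a,\infty)}$ and $C_2=a\,e^{-a^2/2}/\sqrt{2\pi}$. At every regular mesh, $D_r(w)/r$ has a non-degenerate limit. The limit is Gaussian if $h<\pi$ or $a=0$, and non-Gaussian if $h>\pi$ and $a\ne0$. For the three-dimensional random wave it is Gaussian at all regular meshes.

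**Example 6.3 (a non-exponential periodogram).** For the planar random wave take $Y=H_2(\xi)$. Then
$$f(\rho)=f^*(\rho)=\frac2{\pi^2\rho\sqrt{4-\rho^2}}$$
at regular radii $\rho<2$. Let $w$ be the indicator of $[-1,1]^2$ and $\lambda=(1,1)$. The pairs in $\Pi(\lambda)$ consist of $(1,0)$ and $(0,1)$, and the kernel of $U_{a,b}$ factorises. By Theorem 4.4, $|F_r(\lambda;w)|^2$ converges in distribution to $16E_1E_2$, where $E_1,E_2$ are independent standard exponential variables.

**Example 6.4 (restrictions on the mesh and the window are needed).** Let $Y=\xi$ and $h=1$. Let $\sigma_0$ be the probability measure with density proportional to $|\eta|^{\beta-n}$ on the unit ball, $0<\beta<n$.

First let $\sigma$ be the average of $\sigma_0$ and the uniform measure on the sphere of radius $2\pi$. Take a smooth $w\ge0$ and a uniform shift. One term of (5.9) gives $\mathbb ED_r(w)^2\ge cr^{n+1}$, whereas $\operatorname{Var}X_r^{(c)}$ is of order $r^{2n-\beta}$. For $\beta>n-1$ condition (4.5) holds, but the error dominates the integral. So exceptional meshes do exist.

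Next let $n\ge3$, $\sigma=\sigma_0$ with $\beta<n-2$, and $u=0$. Let $w$ be the indicator of $[-1,1]^n$. For large integers $r$ and $|\eta|\le c/r$,
$$\mathcal E_r(\eta)=\prod_{i=1}^n\frac{\sin((r+1/2)\eta_i)}{\sin(\eta_i/2)}-\prod_{i=1}^n\frac{2\sin(r\eta_i)}{\eta_i}\ge cr^{n-1}.$$
Thus $\mathbb ED_r(w)^2\ge cr^{2n-2-\beta}$, which is of larger order than $r^n$. So (W3) cannot be extended to $n\ge3$.

## 7 Conclusion and Directions for Future Research

For isotropic functionals satisfying (4.4) and windows satisfying Assumption 3.3, the discretisation error has a limit law at the scale $r^{n/2}$ for almost every mesh. The only source of a non-Gaussian limit is the quadratic interaction of spectral circles in the plane.

Sharp windows with a fixed lattice in dimensions $n\ge3$ are covered by the first-order theorem of Alodat and Olenko (2019), but not by the limit laws above. Example 6.4 shows that a boundary term can dominate there, and its law should involve lattice point discrepancies.

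Limit laws at exceptional meshes also remain to be classified, and we do not know whether (4.4) can be dropped. Finally, the rate at which the integral functional approaches its own limit is a separate question, which is not addressed here.

## References

Alodat, T. and Olenko, A. (2019). Asymptotic behaviour of discretised functionals of long-range dependent functional data. arXiv:1905.10030.

Björklund, M. (2026). Completely positive entropy and Fourier central limit theorems for stationary random measures. arXiv:2608.22342.

Dobrushin, R. L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrsch. Verw. Gebiete* 50, 27–52.

Gass, L. (2025). Spectral criteria for the asymptotics of local functionals of Gaussian fields and their application to nodal volumes and critical points. arXiv:2501.07356.

Gass, L., Peccati, G. and Stecconi, M. (2026). Scars in random waves and the FGF 1/2 universality class. arXiv:2606.07842.

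Grotto, F. (2026). The missing central limit theorems for local functionals of Berry's random wave model. arXiv:2606.06489.

Iachan, R. (1983). Asymptotic theory of systematic sampling. *Ann. Statist.* 11, 959–969.

Ivanov, A. V., Leonenko, N., Ruiz-Medina, M. D. and Savich, I. N. (2013). Limit theorems for weighted nonlinear transformations of Gaussian stationary processes with singular spectra. *Ann. Probab.* 41, 1088–1114.

Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quart. J. Math.* 19, 1–26.

Leonenko, N. and Taufer, E. (2006). Weak convergence of functionals of stationary long memory processes to Rosenblatt-type distributions. *J. Statist. Plann. Inference* 136, 1220–1236.

Maini, L. and Nourdin, I. (2024). Spectral central limit theorem for additive functionals of isotropic and stationary Gaussian fields. *Ann. Probab.* 52, 737–763.

Major, P. (1981). *Multiple Wiener–Itô Integrals*. Lecture Notes in Mathematics 849, Springer.

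Nourdin, I. and Rosiński, J. (2014). Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. *Ann. Probab.* 42, 497–526.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33, 177–193.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* 38, 2009–2022.

Peligrad, M. and Zhang, N. (2019). Central limit theorem for Fourier transform and periodogram of random fields. *Bernoulli* 25, 499–520.

Stein, E. M. and Weiss, N. J. (1969). On the convergence of Poisson integrals. *Trans. Amer. Math. Soc.* 140, 35–54.

Stein, M. L. (1993). Asymptotic properties of centered systematic sampling for predicting integrals of spatial processes. *Ann. Appl. Probab.* 3, 874–880.

Stein, M. L. (1995). Predicting integrals of random fields using observations on a lattice. *Ann. Statist.* 23, 1975–1990.

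Taqqu, M. S. (1979). Convergence of integrated processes of arbitrary Hermite rank. *Z. Wahrsch. Verw. Gebiete* 50, 53–83.
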